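# A Square-Root Law for the Price of Decentralization in Blockchain Radio Access Networks with Home Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blockchain radio access network (B-RAN) pools the links of operators that do not trust one another. In the queuing model of Ling et al., every request pays for this by waiting for $N$ block confirmations. We determine how much of this delay is unavoidable when an operator may serve its own subscribers without confirmation, while every other link still requires $N$ confirmations. Requests and blocks are Poisson, and session lengths are exponential and not known in advance. For every network loaded below its total capacity, we give a formula for the least mean latency over all scheduling policies, accurate to one mean session length. A newest-first policy is optimal to the same accuracy. For a fixed number $m\ge2$ of identical operators, the least excess latency over a fully trusted pool, at the worst load, is $\Theta(\sqrt N)$. It is $\Omega(N)$ if each operator's subscribers must be served in order of arrival. When $m$ also grows, with $\log m=o(N)$, the least excess is asymptotic to $2\sqrt{NT^bT^c/(\pi c)}$, where the number $c$ of links per operator, the mean block time $T^b$ and the mean session length $T^c$ are fixed.

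## I. Introduction

Radio links are owned by many parties, and one operator may be congested while another has links to spare. B-RAN lets users buy access from any participant through contracts recorded on a blockchain. The gain is a large shared pool. The cost is delay, since a contract cannot be relied on until enough blocks confirm it.

Ling et al. [1] introduced a queuing model of this cost, which they call the price of decentralization. A request waits for $N$ blocks and then for one of $s$ links. Its mean latency is at least $NT^b$, while the probability of an alternative history attack decays exponentially in $N$. Latency is therefore linear in the logarithm of the inverse attack probability.

Later B-RAN models add hierarchy and refine the Markov chain [2], [3], and they retain a delay linear in $N$. Wilhelmi and Giupponi [4] account for block sizes, timers and forks. Guo and Ren [5] and Doger and Ulukus [6] relate $N$ to security under network delay. In all of these works every request waits for the chain.

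The starting point of [1], however, is a market in which users already have their own operators. An operator needs no blockchain to trust its own subscriber. The model of [1] does not use this trust, which leaves three questions. 1) What is the least latency if confirmations are required only for service across operators? 2) Which policy attains it? 3) Must the benefit of pooling still cost a delay linear in $N$?

Several ideas from queuing theory bear on these questions. Overflow after a waiting threshold has been studied for call centers with first-come-first-served queues [7], and is used in cluster scheduling [8]. Serving inflexible customers first is a known principle [9]. Serving the newest customer first is known to help when customers abandon [10], and the resulting wait is classically related to a busy period [11]. Tsitsiklis and Xu [12] study pooling that is limited by capacity, whereas here it is limited by delay. Our policy combines the principles of [9] and [10], and our formula extends that of Loynes [13]. To our knowledge, the optimal latency under confirmation-delayed pooling has not been determined before.

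Our contributions, all in the model of Section II, are as follows.

- We express the optimal latency, to within one mean session length, as the expected value of an explicit maximum. A newest-first policy is optimal to that accuracy (Theorem 1).
- For a fixed network, we find the optimal latency up to an error bounded in $N$. Overloaded operators contribute a linear term and critically loaded operators a square-root term (Theorem 2).
- For identical operators, we bound, uniformly in the load, the distance between the optimal latency and the sum of two terms: the Erlang delay, and the confirmation time truncated at a home busy period (Theorem 3).
- For a fixed number $m\ge2$ of identical operators, the price of decentralization at the worst load is $\Theta(\sqrt N)$. We find the sharp constant when $m\to\infty$ with $\log m=o(N)$ (Theorem 4).
- Trust alone does not give this improvement. For fixed $m\ge2$, the price remains $\Omega(N)$ under service in order of arrival (Theorem 5).

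Section II describes the framework, and Section III derives the formula. Section IV analyzes latency, Section V the price of decentralization, and Section VI the trade-off with security. Section VII concludes. Table I lists the main symbols.

**Table I. Main symbols (time unit $T^c=1$)**

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $m$ | Number of operators | $N$ | Required confirmations |
| $c_i$, $s=\sum c_i$ | Numbers of links | $T^b$ | Mean block time |
| $\lambda_i$, $\lambda=\sum\lambda_i$ | Arrival rates | $D=NT^b$ | Mean confirmation time |
| $\rho=\lambda/s$ | Traffic intensity | $\delta=1-\rho$ | Spare capacity fraction |
| $\mathsf L^*$ | Optimal latency | $\mathsf W$ | M/M/$s$ waiting time |

## II. B-RAN Framework with Home Operators

### A. Access Workflow

Operator $i\in\{1,\dots,m\}$ owns $c_i\ge0$ links. Its subscribers issue requests as a Poisson process of rate $\lambda_i\ge0$. Blocks form a Poisson process with mean spacing $T^b$. Session lengths are exponential with mean $T^c=1$, and a session stays on one link until it ends. All these quantities are independent, and $0<\lambda<s$.

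Every request is submitted to the miners on arrival. It is *confirmed* at the $N$-th block after its arrival, where $N\ge1$. Service obeys two rules.

1. A link of the request's own operator, called a *home link*, may serve it at any time. The session is then billed under the existing subscription, and the submitted contract lapses.
2. Any other link may serve it once it is confirmed.

As in [1], blocks have unlimited size and propagate instantly. Rule 1 is the only addition. The model of [1] is the special case in which one operator has all the subscribers and another has all the links.

### B. Policies and Latency

We give each link an independent Poisson clock of rate one, and end a session at the next *tick* of its link. A *policy* decides when and where waiting requests start. It may use the whole past, randomize, and leave links idle. It cannot see the future, so it does not know session lengths in advance.

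The system starts empty. Let $Q(t)$ be the number of waiting requests. In accordance with Little's law, the latency of a policy is
$$\mathsf L=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\mathbb E Q(u)\,du .$$
Let $\mathsf L^*$ be its infimum over all policies. Our benchmark is the mean wait under a single trusted owner of all links,
$$\mathsf W=\frac{\operatorname{ErlangC}(s,\lambda)}{s\delta}.$$

### C. The Newest-First Policy

The newest-first policy (NF) acts as follows.

- An arriving request takes an idle home link if there is one.
- A link that becomes free takes the newest waiting unconfirmed request of its own operator. If there is none, it takes any waiting confirmed request. If there is none of those either, it idles.
- A waiting request that becomes confirmed takes any idle link if there is one.

NF needs no knowledge of the rates. We write $\mathsf L^{\rm NF}$ for its latency.

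## III. Queuing Model

Almost surely, no two arrivals, ticks or blocks coincide, and we assume this throughout.

### A. Open Requests

Let $X_i(v,t]$ be the number of arrivals of operator $i$ in $(v,t]$ minus the number of ticks of its links in that interval. Define $X_i[v,t]$ in the same way, and put $X=\sum_iX_i$.

Let $w(t)$ be the time of the $N$-th most recent block in $(0,t]$, or $0$ if there are fewer than $N$. The requests unconfirmed at time $t$ are those that arrived in $(w(t),t]$. Set
$$Y_i(t)=\max_{w(t)\le v\le t}X_i(v,t],\qquad Y(t)=\sum_iY_i(t).$$

For a request of operator $i$ arriving at time $v$, let $B_i$ be the first $h>0$ with $X_i(v,v+h]=-1$. This is the busy period, possibly infinite, of an M/M/1 queue with rates $\lambda_i$ and $c_i$. Call the request *open* at time $t\ge v$ if it is unconfirmed and $t<v+B_i$. Being open does not depend on the policy.

Call a request *blocked* if no home link is idle just before it arrives. Let $\hat Y_i(t)$ count the open blocked requests of operator $i$, and let $U_i(t)$ count its waiting unconfirmed requests.

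**Lemma 1.**

*(a) Operator $i$ has exactly $Y_i(t)$ open requests. A tick of one of its links closes the newest of them, if any, and no other.*

*(b) Under every policy, $U_i(t)\ge\hat Y_i(t)$.*

*(c) Under NF, $U_i(t)=\hat Y_i(t)$.*

*Proof.* (a) Move $v$ backward from $t$ to $w(t)$. The value $X_i[v,t]$ reaches a new strict positive maximum exactly at the arrivals $v$ with $X_i(v,v']\ge0$ for all $v'\in[v,t]$. These are the open requests. Hence the $j$-th newest open request has $X_i[v,t]=j$, which gives both claims.

(b) Let $v$ be the arrival time of the oldest open blocked request. All links of $i$ are busy just before $v$, so each start on them during $[v,t]$ needs its own tick. Requests of $i$ arriving in $[v,t]$ are unconfirmed and cannot start elsewhere. Hence $U_i(t)\ge X_i[v,t]$. By (a), this is the number of open requests that arrived in $[v,t]$, which is at least $\hat Y_i(t)$.

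(c) We show by induction over events that the two sets of requests coincide. Arrivals and blocks clearly preserve this, as does a tick of $i$ when $U_i=0$.

Consider a tick of $i$ when $U_i>0$. All links of $i$ have been busy since its oldest waiting unconfirmed request arrived. The newest open request is therefore blocked, and so it is the newest waiting one. The tick closes this request and ends a session, and NF starts this same request. ∎

From now on, let $X_i(v)$, $v\ge0$, denote independent walks that start at $0$, step up at rate $\lambda_i$ and step down at rate $c_i$. Let $0=T_0<T_1<\cdots$ be an independent Poisson sequence with mean spacing $T^b$. These objects describe the input read backward in time.

Applying the count in Lemma 1(a) to an interval of fixed length $t$ gives
$$\mathbb E\max_{0\le v\le t}X_i(v)=\lambda_i\,\mathbb E\min(B_i,t).\tag{1}$$
Put $\ell_i=\mathbb E\min(B_i,T_N)$, and let $\pi_i(v)$ be the probability that no link of $i$ is idle just before $v$. Whether an arrival is blocked depends on the past, while the time it stays open depends on the independent future. Therefore, as $t\to\infty$,
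$$\int_0^t\mathbb E\hat Y_i(u)\,du=\lambda_i\int_0^t\pi_i(v)\,\mathbb E\min(B_i,T_N,t-v)\,dv=\lambda_i\ell_i\int_0^t\pi_i(v)\,dv+O(1).\tag{2}$$

### B. The Cut Formula

Define
$$M_k=\sum_{i=1}^m\ \max_{T_k\le v\le T_{k+N}}X_i(v),\qquad R=\sup_{k\ge0}M_k,\qquad Y=M_0 .$$
Thus $R$ maximizes $\sum_iX_i(v_i)$ over all *cuts* $(v_1,\dots,v_m)$, meaning tuples whose entries lie in a common window $[T_k,T_{k+N}]$. Forcing the $v_i$ to be equal would give Loynes' formula for one pooled queue. Leaving them unconstrained would give the sum of $m$ separate queues.

**Theorem 1.** *For every network of Section II,*
$$\frac{\mathbb ER}{\lambda}-1\ \le\ \mathsf L^*\ \le\ \mathsf L^{\rm NF}\ \le\ \frac{\mathbb ER}{\lambda}.$$

*Proof.* Let
$$R(t)=\max_{0\le u\le t}\{Y(u)+X(u,t]\}.$$
Reading time backward from $t$ shows that $R(t)$ has the law of $R$ with cuts restricted to $[0,t]$. Hence $\mathbb ER(t)\uparrow\mathbb ER$. In the same way, $\mathbb EY(t)\uparrow\mathbb EY$.

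*Lower bound.* Fix $u\le t$ and $v_i\in[w(u),u]$ for each $i$. Mark the requests of each operator $i$ that arrive in $(v_i,t]$. Suppose that a marked request of $i$ leaves a link of $j$ at time $r\le t$.

If $r>u$, then $r>v_j$. If $r\le u$, the request is still unconfirmed, so $j=i$ and again $r>v_j$. Each marked departure thus uses a distinct tick counted in some $X_j(v_j,t]$.

At least $\sum_iX_i(v_i,t]$ marked requests are therefore present at time $t$. Maximizing over $u$ and the $v_i$ shows that $Q(t)$ plus the number of busy links is at least $R(t)$. The expected total busy time on $[0,t]$ equals the expected number of completions, which is at most $\lambda t$. This proves the lower bound.

*Upper bound.* Put $F(t)=X(0,t]-Y(t)$. Then $R(t)-Y(t)=\max_{u\le t}\{F(t)-F(u)\}$, so a jump $a$ of $F$ changes $R(t)-Y(t)$ from $x$ to $(x+a)^+$. By Lemma 1(a), $F$ has only two kinds of jumps:

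- at a block, it rises by the number of open requests that become confirmed;
- at a tick of an operator $i$ with $Y_i=0$, it falls by one.

Let $P(t)$ be the number of waiting confirmed requests under NF. It rises only at blocks, and by Lemma 1(c) it rises by no more than $F$ does. At a tick of $i$ with $Y_i=0$ we have $U_i=0$. If $P>0$ at that moment, all links are busy, so the tick frees a link and $P$ falls by one. By induction,
$$P(t)\le R(t)-Y(t).\tag{3}$$
Since $U_i(t)\le Y_i(t)$, we obtain $Q(t)\le R(t)$. ∎

## IV. Latency Analysis

### A. A Fixed Network

Let $\psi(x)$ be the expected maximum on $[0,x]$ of a walk that steps up and down at rate one each.

**Lemma 2.** *The function $\psi$ is increasing and concave, and*
$$\psi(x)=\frac1\pi\int_0^1\frac{1-e^{-4xz^2}}{z^2}\sqrt{1-z^2}\,dz,\qquad 2\sqrt{\frac x\pi}-\frac12\le\psi(x)\le\min\Big\{x,\,2\sqrt{\frac x\pi}\Big\}.$$
*For every $c\ge0$,*
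$$\Big(1-\frac1{2\sqrt N}\Big)\psi(cD)\le\mathbb E\psi(cT_N)\le\psi(cD).$$

*Proof.* The derivative $\psi'(x)$ is the probability that the walk is at its running maximum at time $x$. By time reversal and reflection, this equals the probability that it is at $0$ or $1$. Fourier inversion gives
$$\psi'(x)=\frac1\pi\int_0^\pi e^{-2x(1-\cos\phi)}(1+\cos\phi)\,d\phi=\frac4\pi\int_0^1e^{-4xz^2}\sqrt{1-z^2}\,dz .$$
This yields the formula, monotonicity, concavity and $\psi(x)\le x$.

Next, $\frac1\pi\int_0^\infty(1-e^{-4xz^2})z^{-2}dz=2\sqrt{x/\pi}$. This integral exceeds $\psi(x)$ by an amount between $0$ and $\frac1\pi\int_0^\infty\big(1-\sqrt{(1-z^2)^+}\big)z^{-2}dz=\frac12$.

The last upper bound is Jensen's inequality. For the last lower bound, use $\psi(cT_N)\ge\psi(cD)\min(1,T_N/D)$ and $\mathbb E(1-T_N/D)^+\le1/(2\sqrt N)$. ∎

**Theorem 2.** *Fix $m$, the $c_i$, the $\lambda_i$ and $T^b$. As $N\to\infty$, both $\mathsf L^*$ and $\mathsf L^{\rm NF}$ equal*
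$$\theta\,NT^b+\kappa\sqrt{NT^b}+O(1),$$
*where*
$$\theta=\frac1\lambda\sum_i(\lambda_i-c_i)^+,\qquad\kappa=\frac2{\lambda\sqrt\pi}\sum_{i:\,\lambda_i=c_i}\sqrt{c_i}.$$

*Proof.* We first show that $\mathbb E(R-Y)$ is bounded in $N$. We use the fact that a random walk or Lévy process with negative drift and finite variance has a supremum of finite mean [14].

Put $d_i=\lambda_i-c_i$ and $a_i=d_i+\epsilon$. Choose $\epsilon>0$ so small that $\sum_ia_i<0$, and $a_i<0$ whenever $d_i<0$.

If $d_i<0$, let $\zeta_i=\sup_v\{X_i(v)-a_iv\}$. The $i$-th term of $M_k-M_0$ is then at most $\zeta_i+a_iT_k$.

If $d_i\ge0$, let $\zeta_i=\sup_v\{X_i(T_N+v)-X_i(T_N)-a_iv\}$. The $i$-th term of $M_0$ dominates $X_i$ on $[0,T_N]$. Hence the $i$-th term of $M_k-M_0$ is at most $\zeta_i+a_i(T_{N+k}-T_N)$.

Write $a_+=\sum_{d_i\ge0}a_i$ and $a_-=-\sum_{d_i<0}a_i$, and pick $a$ with $a_+<a<a_-$. Then
$$M_k-M_0\le\sum_i\zeta_i+\big[a_+(T_{N+k}-T_N)-akT^b\big]+\big[akT^b-a_-T_k\big].$$
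Each bracket is a random walk in $k$ with negative drift. The law of each bracket, and of each $\zeta_i$, does not depend on $N$. So $0\le\mathbb E(R-Y)=O(1)$.

It remains to evaluate $\mathbb E\max_{v\le T_N}X_i(v)$.

- If $d_i<0$, it is at most the mean all-time maximum $\lambda_i/|d_i|$.
- If $d_i>0$, it exceeds $\mathbb EX_i(T_N)=d_iD$ by at most $c_i/d_i$, by time reversal.
- If $d_i=0$, it equals $\mathbb E\psi(c_iT_N)=2\sqrt{c_iD/\pi}+O(1)$, by Lemma 2.

Summing over $i$ and applying Theorem 1 completes the proof. ∎

The slope $\theta$ is the share of traffic that its home operators cannot carry. In the model of [1] it equals one.

### B. Identical Operators at Any Load

The error in Theorem 2 depends on the load, so the theorem says little when the network is nearly full. This is where pooling matters most. We now assume *identical operators*, meaning $c_i=c\ge1$ and $\lambda_i=c\rho$ for all $i$, and seek bounds that are uniform in $\rho$.

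Write $B$ for $B_i$ and $\ell(\rho)=\mathbb E\min(B,T_N)$. The busy period increases stochastically with $\rho$ and has mean $1/(c\delta)$. By (1) and Lemma 2,
$$\mathbb EY=\lambda\ell(\rho),\qquad\ell(\rho)\le\min\Big\{\frac1{c\delta},\frac{\psi(cD)}c\Big\}.\tag{4}$$
We impose the conditions
$$m\ge2,\qquad\log m\le N,\qquad sD\ge1,\tag{5}$$
and put
$$\sigma=1+\sqrt{cD},\qquad\eta=\sqrt{\frac{\log m}{\min(m,N)}}\le1 .$$
The letter $C$ denotes an absolute constant that may change from line to line.

**Lemma 3.** *For identical operators satisfying (5), and every $\rho\in(0,1)$,*
$$\Big|\mathbb ER-\frac\rho\delta-\mathbb EY\Big|\le Cm\sigma\eta .$$

*Proof.* See Appendix A. ∎

The right side does not depend on $\rho$, although $\mathbb ER$ diverges as $\rho\to1$.

**Theorem 3.** *For identical operators satisfying (5), every $\rho\in(0,1)$, and $\mathsf L\in\{\mathsf L^*,\mathsf L^{\rm NF}\}$,*
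$$\big|\mathsf L-\mathsf W-\mathbb E\min(B,T_N)\big|\le C\big(1+\eta\sqrt{D/c}\big).\tag{6}$$
*Moreover,*
$$\mathsf L^{\rm NF}\le\mathsf W+\frac{\psi(cD)}c+\frac3{\sqrt s}+\frac{C\sigma\eta}c .\tag{7}$$

*Proof.* We first show that
$$0\le\frac1{s\delta}-\mathsf W\le\frac3{\sqrt s}.\tag{8}$$
Let $\nu$ be the stationary number of idle links in the M/M/$s$ queue. Since $\mathbb E\nu=s\delta$, the middle term of (8) equals $1/\mathbb E[\nu\mid\nu\ge1]$.

For $1\le j\le s$, the probability $\Pr\{\nu=j\}$ is proportional to $\rho^{-j}g_j$, where $g_j=\prod_{l=0}^{j-1}(1-l/s)$. The factor $\rho^{-j}$ increases with $j$, so $\mathbb E[\nu\mid\nu\ge1]\ge\sum jg_j/\sum g_j$. From $jg_j=s(g_j-g_{j+1})$ we get $\sum jg_j=s$. From $g_j\le e^{-(j-1)^2/(2s)}$ we get $\sum g_j\le3\sqrt s$. This proves (8).

For $\rho\ge1/3$, divide Lemma 3 by $\lambda=mc\rho$:
$$\Big|\frac{\mathbb ER}\lambda-\frac1{s\delta}-\ell(\rho)\Big|\le\frac{C\sigma\eta}c .\tag{9}$$
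Theorem 1, (4) and (8) now give (6) and (7).

For $\rho<1/3$, note that $R$ is superadditive in the arrivals when ticks and blocks are held fixed. Indeed, take optimal cuts for two arrival streams. Their coordinatewise maximum is again a cut. It counts at least the arrivals of both cuts, and at most the sum of their ticks.

Consequently $\mathbb ER/\lambda$ at load $\rho$ is at most its value at load $n\rho$, for any integer $n\ge1$ with $n\rho<1$. Choose $n$ with $n\rho\in[1/3,2/3)$. By Theorem 1, (4) and (9),
$$0\le\mathsf L\le\frac3s+\frac{\min\{3,\psi(cD)\}}c+\frac{C\sigma\eta}c .$$
This gives (7). It also gives (6), because $0\le\mathsf W+\ell(\rho)\le3$ when $\rho<1/3$. ∎

In [1], each request waits for the full confirmation time $T_N$. In (6), this time is cut off at the end of a home busy period.

### C. Bounds Finer Than One Session Length

An error of one session length is too coarse when confirmation is faster than service. The next lemma avoids it.

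**Lemma 4.** *For identical operators, $\mathsf L^*\ge(1-c\delta)\,\ell(\rho)$. If $c=1$, then also $\mathsf L^{\rm NF}\le\rho\,\ell(\rho)+\mathbb E(R-Y)/\lambda$.*

*Proof.* Consider a policy with finite latency. Then $\mathbb EQ(t)/t\to0$ along some sequence of times tending to infinity. Along this sequence, expected completions per unit time tend to $\lambda$. Hence the time-averaged expected number of idle links tends to $s\delta$.

The sum $\sum_i(1-\pi_i(v))$ is at most the expected number of idle links just before $v$. So the average of $\pi_i(v)$ over $i$ and $v\le t$ is at least $1-c\delta-o(1)$. Lemma 1(b) and (2) give the first claim.

If $c=1$, this average is the mean fraction of busy links, which is at most $\rho$. Lemma 1(c), (2) and (3) give the second claim. ∎

This gives the exact limit for individually owned access points with one link each.

**Corollary 1.** *Consider identical operators with $c=1$. Fix $\rho\in(0,1)$ and $D>0$, and let $T^b=D/N$. If $m,N\to\infty$ with $\log m=o(N)$, then $\mathsf L^*$ and $\mathsf L^{\rm NF}$ both tend to $\rho\,\mathbb E\min(B,D)$.*

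*Proof.* By Lemma 3, $\mathbb E(R-Y)/\lambda\to0$. Also $\mathbb E|T_N-D|\to0$. Apply Lemma 4. ∎

## V. The Price of Decentralization

### A. The Square-Root Law

For identical operators, define the price of decentralization as
$$\Pi=\sup_{0<\rho<1}\,(\mathsf L^*-\mathsf W).$$
It is the smallest additive loss against a trusted pool that can be guaranteed at every load. Letting $\rho\to0$ shows that $\Pi\ge0$. For $m\ge2$, operators that ignore the chain have no finite guarantee, since their loss diverges as $\rho\to1$.

**Theorem 4.** *For identical operators satisfying (5),*
$$\Big(1-\frac1{2\sqrt N}\Big)\frac{\psi(cD)}c-3\sqrt{\frac Dm}\ \le\ \Pi\ \le\ \frac{\psi(cD)}c+\frac3{\sqrt s}+\frac{C\sigma\eta}c .\tag{10}$$
*If $N\ge2$, then also $\Pi\ge\frac18\sqrt{D/c}-1$. Consequently:*

*(a) For fixed $m\ge2$, $c$ and $T^b$, we have $\Pi=\Theta(\sqrt N)$ as $N\to\infty$.*

*(b) Let $c$ be fixed, let $D$ be bounded away from zero, and let $m,N\to\infty$ with $\log m=o(N)$. Then $\Pi\sim\psi(cD)/c$. If $T^b$ is also fixed, then, with the time unit restored,*
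$$\Pi\sim2\sqrt{\frac{NT^bT^c}{\pi c}} .$$

*The same statements hold with $\mathsf L^{\rm NF}$ in place of $\mathsf L^*$.*

*Proof.* The upper bound is (7).

For the lower bound in (10), raise the load to $1$ by adding independent arrivals of rate $c\delta$ to an operator. This raises the expected maximum of its walk on $[0,T_N]$ by at most $c\delta D$. By (1),
$$\ell(\rho)\ge\frac{\mathbb E\psi(cT_N)}c-\delta D .$$
Using Lemma 4, $\ell(\rho)\le D$ and $\mathsf W\le1/(s\delta)$, we obtain
$$\mathsf L^*-\mathsf W\ge\frac{\mathbb E\psi(cT_N)}c-2c\delta D-\frac1{mc\delta}.$$
If $mD>1$, take $c\delta=1/\sqrt{mD}$ and apply Lemma 2. If $mD\le1$, the left side of (10) is negative, because $\psi(cD)/c\le D\le\sqrt{D/m}$.

For the second lower bound we may assume $cD>4$, since the bound is negative otherwise. Take $\delta=2/\sqrt{cD}$. The busy period satisfies $\mathbb EB^2=2/(c^2\delta^3)$ [11], and $\mathbb E[1/T_N]\le2/D$ for $N\ge2$. Since $\min(B,T_N)\ge B-B^2/(4T_N)$,
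$$\ell(\rho)\ge\frac1{c\delta}-\frac1{c^2\delta^3D}=\frac3{4c\delta}.$$
Theorem 1 and $R\ge Y$ give $\mathsf L^*\ge\ell(\rho)-1$. Also $\mathsf W\le1/(2c\delta)$. Hence $\Pi\ge1/(4c\delta)-1=\frac18\sqrt{D/c}-1$.

Part (a) follows from this bound and (10). In part (b), $\eta\to0$ and $\psi(cD)/\sigma$ is bounded away from zero. Every error term in (10) is therefore $o(\psi(cD)/c)$, and Lemma 2 gives the final formula. ∎

For a sense of scale, take the value $T^b=0.04\,T^c$ used in [1], with $c=25$ and $N=6$. The leading term $\psi(cD)/c$ is about $2.3$ block times, against $6$ for a full confirmation wait. This figure omits the error terms in (10).

### B. Service in Order of Arrival

Call a policy *order-preserving* if the requests of each operator start in their order of arrival, with ties allowed. This class contains first-come-first-served B-RAN and isolated first-come-first-served operators. It also contains the natural hybrid in which the head of a home queue overflows as soon as it is confirmed.

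**Theorem 5.** *Fix $m\ge2$ identical operators, $c$ and $T^b$. For all sufficiently large $N$, at load $\rho=1-3/(cD)$, every order-preserving policy has*
$$\mathsf L\ge\mathsf W+\frac{NT^b}9 .$$

*Proof.* See Appendix B. ∎

An order-preserving operator spends its links on the requests that are closest to confirmation. It can export a request only after a full confirmation period of arrivals has queued up behind that request. Under NF, a few old requests wait for confirmation while most requests are served quickly at home.

## VI. Latency-Security Trade-off

Every session on a foreign link starts after at least $N$ confirmations, and home sessions do not rely on the chain. The attack analysis of [1] therefore applies to foreign sessions.

Let the attacker's relative mining rate be $\beta\in(0,1)$. In [1, Corollary 2], $\mathsf S(N,\beta)$ is the probability that the attacker's fork is strictly longer than the honest fork at some time when the latter has at least $N$ blocks. Let $N_\varepsilon$ be the least $N$ with $\mathsf S(N,\beta)\le\varepsilon$, and put $\gamma=\log\frac{(1+\beta)^2}{4\beta}$.

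**Corollary 2.** *Fix $\beta$ and $T^b$, require $N_\varepsilon$ confirmations, and let $\varepsilon\to0$.*

*(a) In a fixed network, $\mathsf L^*\sim\theta T^b\log(1/\varepsilon)/\gamma$ if $\theta>0$. If $\theta=0<\kappa$, then $\mathsf L^*\sim\kappa\sqrt{T^b\log(1/\varepsilon)/\gamma}$. Otherwise $\mathsf L^*$ is bounded.*

*(b) For fixed $c$ and a fixed number $m\ge2$ of identical operators, $\Pi=\Theta\big(\sqrt{\log(1/\varepsilon)}\big)$. If only order-preserving policies are allowed, the price is $\Omega(\log(1/\varepsilon))$.*

*Proof.* Each block is the attacker's with probability $q=\beta/(1+\beta)$. The attack succeeds exactly when, for some $n\ge2N+1$, the attacker has found more than half of the first $n$ blocks.

The outcome of exactly $N+1$ attacker blocks among the first $2N+1$ gives a lower bound. A Chernoff bound summed over $n$ gives an upper bound:
$$\frac{q\,e^{-\gamma N}}{N+1}\le\mathsf S(N,\beta)\le\frac{e^{-\gamma N}}{1-e^{-\gamma/2}} .$$
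Thus $N_\varepsilon\sim\log(1/\varepsilon)/\gamma$. Apply Theorems 2, 4 and 5. ∎

## VII. Conclusions

When operators may serve their own subscribers without confirmation, a cut formula gives the optimal B-RAN latency to within one mean session length, and the newest-first policy attains it to that accuracy. In a fixed network, a term linear in $N$ remains only for traffic that exceeds the capacity of its home operator. For a fixed number $m\ge2$ of identical operators, matching a trusted pool at every load costs $\Theta(\sqrt N)$, and no policy can improve this order.

These results concern the $N$-confirmation rule and exponential sessions of unknown length. They do not determine the price for a few large operators whose confirmation time is much shorter than a session, because the error terms in (10) can then dominate.

## Appendix

### A. Proof of Lemma 3

Let $R_0=\max_{v\ge0}X(v)$. Then $\Pr\{R_0\ge j\}=\rho^j$, so $\mathbb ER_0=\rho/\delta$. We show that $\mathbb E|R-R_0-\mathbb EY|\le Cm\sigma\eta$. The idea is that few windows come close to the maximum of $X$, however small its drift is.

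Let $\tilde X_i(v)=X_i(v)+c\delta v$ be the centered walk. Write $\operatorname{osc}_I$ for the supremum minus the infimum over an interval $I$. Define
$$H_k=M_k-X(T_k),\qquad O(k,k')=\sum_i\operatorname{osc}_{[T_k,T_{k'}]}\tilde X_i .$$
Every forward increment of $X_i$ is at most the corresponding increment of $\tilde X_i$. Hence $0\le H_k\le O(k,k+N)$. Splitting the window of $H_k$ at $T_{k'}$ also gives
$$H_k\le H_{k'}+O(k,k')\qquad(k\le k'\le k+N).\tag{11}$$

For $e\ge0$, let *group $e$* be the set of indices $eN\le k<(e+1)N$. Its windows lie in $I_e=[T_{eN},T_{(e+2)N}]$. Put
$$\Delta_e=\max_{k\in\text{group }e}\big\{|H_k-\mathbb EY|+O(k,k+1)\big\},\qquad A_e=\sum_i\operatorname{osc}_{I_e}X_i .$$
Call a group *competitive* if it contains an index $k$ with $M_k\ge R_0$.

**Step 1: only competitive groups matter.** Let $v$ attain $R_0$, with $T_k\le v<T_{k+1}$. Then $M_k\ge R_0$, so the group $e$ of $k$ is competitive. Moreover,
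$$R-R_0\ge M_k-X(v)\ge H_k-O(k,k+1)\ge\mathbb EY-\Delta_e .$$

The variable $R$ is integer-valued, and it is finite by the proof of Theorem 2. So it is attained at some $k'$. The group $e'$ of $k'$ is competitive, and $R-R_0\le H_{k'}\le\mathbb EY+\Delta_{e'}$.

For every $y\ge0$ it follows that
$$|R-R_0-\mathbb EY|\le y+\sum_{e\ge0}(\Delta_e-y)^+\,\mathbf 1\{e\text{ is competitive}\}.\tag{12}$$

**Step 2: there are few competitive groups.** Write $I_e=[a,b]$. For $k$ in group $e$ we have $M_k\le\min\{X(a),X(b)\}+A_e$. A competitive group therefore satisfies
$$\max_{v\le a}X(v)-X(a)\le A_e\qquad\text{and}\qquad\sup_{v\ge b}X(v)-X(b)\le A_e .$$
By the strong Markov property, the two left sides and the pair $(\Delta_e,A_e)$ are mutually independent. The law of the pair does not depend on $e$.

Condition on $A_e=x$, an integer. The second event has probability $1-\rho^{x+1}\le\min\{1,\delta(x+1)\}$.

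Let $\tau$ be the first time at which $X=-x-1$, so that $\mathbb E\tau=(x+1)/(s\delta)$. By time reversal, the first event has probability $\Pr\{T_{eN}<\tau\}$. The blocks are independent of $\tau$, so these probabilities sum over $e$ to at most $1+\mathbb E\tau/D$.

The product of the two bounds is at most
$$1+\min\Big\{\frac{(x+1)^2}{sD},\ \frac{x+1}{s\delta D}\Big\}.$$
Put $G=O(0,2N)+1$, so that $A_0+1\le G+s\delta T_{2N}$. Use the first entry of the minimum when $s\delta T_{2N}\le G$, and the second otherwise. At $x=A_0$, the displayed expression is then at most
$$\Gamma=1+\frac{4G^2}{sD}+\frac{2T_{2N}}D .$$
Taking expectations in (12), we obtain
$$\mathbb E|R-R_0-\mathbb EY|\le y+\mathbb E\big[(\Delta_0-y)^+\,\Gamma\big].\tag{13}$$

**Step 3: concentration within one group.** We use two standard facts.

First, $\tilde X_i$ has unit jumps at total rate at most $2c$. Thus $\mathbb Ee^{u\tilde X_i(t)}\le e^{2ctu^2}$ for $|u|\le1$. By Doob's inequalities, its oscillation $V$ over an interval of fixed length $t$ satisfies
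$$\mathbb EV\le C\sqrt{ct},\qquad\Pr\{V>x\}\le C\exp\Big(-\frac x{C(1+\sqrt{ct})}\Big).\tag{14}$$

Second, we use Bernstein's inequality [15, Section 2.8]. Suppose $V_1,\dots,V_n$ are independent and $\Pr\{|V_j|>x\}\le Ce^{-x/K}$. Then, with probability at least $1-2e^{-z}$, their sum is within $CK(\sqrt{nz}+z)$ of its mean. We always take $z=7\log m$.

Let $r=\lceil N/m\rceil$ and $k_j=\min(jr,N)$. These points divide $[0,N]$ into at most $m$ cells. Apply Bernstein's inequality to the block times, using $\log m\le N$. Outside an event of probability $Cm^{-6}$, for all $j$,
$$|T_{k_j+N}-T_{k_j}-D|\le CD\eta,\qquad T_{k_{j+1}}-T_{k_j}\le CT^b(r+\log m)\le CD\eta^2 .$$
Condition on block times with these properties.

The variable $H_{k_j}$ is now a sum of $m$ independent terms. By (14), each has tail scale at most $C\sigma$. Each has mean $f(T_{k_j+N}-T_{k_j})$, where $f(t)=c\rho\,\mathbb E\min(B,t)$.

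The function $f$ is increasing and concave, with $f(0)=0$ and $f(D)\le\psi(cD)\le2\sigma$. Hence $|f(t)-f(D)|\le2\sigma|t-D|/D$. It follows that the conditional mean of $H_{k_j}$ and the number $\mathbb EY=m\,\mathbb Ef(T_N)$ are both within $Cm\sigma\eta$ of $mf(D)$.

Likewise, $O(k_j,k_{j+1})$ is a sum of $m$ independent terms. Each has mean at most $C\sigma\eta$ and tail scale at most $C\sigma$.

The Bernstein deviation for these sums is at most $C\sigma\sqrt{m\log m}\le Cm\sigma\eta$. So, outside a further event of probability $Cm^{-6}$,
$$\max_j|H_{k_j}-\mathbb EY|+2\max_jO(k_j,k_{j+1})\le Cm\sigma\eta .$$
For $k_j\le k<k_{j+1}$, inequality (11) gives
$$H_{k_j}-O(k_j,k_{j+1})\le H_k\le H_{k_{j+1}}+O(k_j,k_{j+1}).$$
Also $O(k,k+1)\le O(k_j,k_{j+1})$. Therefore $\Pr\{\Delta_0>y\}\le Cm^{-6}$ for some $y\le Cm\sigma\eta$.

**Step 4: conclusion.** By (14) and Minkowski's inequality, $\|G\|_8\le Cm\sigma$. Since $\Delta_0\le\mathbb EY+2G$, we get $\|\Delta_0\|_4\le Cm\sigma$. Since $sD\ge1$, we also get
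$$\|\Gamma\|_4\le C\Big(1+\frac{m^2\sigma^2}{sD}\Big)\le Cm^2 .$$
Hölder's inequality now gives
$$\mathbb E\big[(\Delta_0-y)^+\Gamma\big]\le\|\Delta_0\|_4\,\|\Gamma\|_4\,\Pr\{\Delta_0>y\}^{1/2}\le C\sigma .$$
As $m\eta\ge1$, substituting into (13) proves the lemma. ∎

### B. Proof of Theorem 5

The density proportional to $e^{-3x}$ on $[0,1]$ has mean $\frac13-\frac1{e^3-1}>\frac5{18}$. Fix $\epsilon>0$ so small that the corresponding density on $[0,1-\epsilon]$ has mean $\mu>\frac5{18}$. Put $K=\lfloor(1-\epsilon)cD\rfloor$.

Fix an operator $i$ and a time $t\ge2N^3$. Let $\mathcal A$ be the event that, for every $u\in[t-N^3,t]$, at least $K$ requests of $i$ arrived in $(w(u),u]$.

We claim that $\Pr\{\mathcal A\}\to1$ as $N\to\infty$, uniformly in $t$. With probability tending to one, at least $N$ blocks precede $t-N^3$. Each interval $(w(u),u]$ then contains $N-1$ complete block intervals. The number of arrivals in $N-1$ block intervals is a sum of independent geometric variables with total mean $(1-o(1))cD$. It falls below $K$ with probability $e^{-\Omega(N)}$. The count in $(w(u),u]$ can fall only at blocks. A union bound over the initial time and the block epochs, whose expected number is $N^3/T^b$, proves the claim.

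Let $V$ be the number of waiting requests of $i$ plus the number of busy links of $i$. Let $V'$ be a walk on $\{0,\dots,K\}$ that starts from $0$ at time $t-N^3$. It steps up at arrivals of $i$ and down at ticks of $i$, except that steps leaving the interval are suppressed.

On $\mathcal A$ we have $V\ge V'$ throughout $[t-N^3,t]$. To see this, process simultaneous starts in order of arrival and check each kind of event.

- An arrival of $i$ raises $V$ by one.
- A tick of $i$ lowers $V$ by at most one, and $V$ stays nonnegative.
- A start on a link of $i$ does not lower $V$.
- A request of $i$ that starts on a foreign link is confirmed. By order preservation, all unconfirmed requests of $i$ are still waiting. So $V\ge K$ just after this start.

The walk $V'$ is an M/M/1/$K$ queue. Its stationary law is proportional to $\rho^j$, and its spectral gap is
$$c\Big(1+\rho-2\sqrt\rho\cos\frac\pi{K+1}\Big)=\Omega(N^{-2}).$$
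Its stationary probabilities are all $\Omega(1/N)$. After time $N^3$, its law is therefore within $o(1)$ of stationarity in total variation. Since $\rho=1-3/(cD)$, we obtain $\mathbb EV'(t)=(\mu+o(1))cD$.

The expected number of waiting requests of $i$ at time $t$ is thus at least
$$\mathbb EV'(t)-K\Pr\{\mathcal A^c\}-c=(\mu-o(1))cD,$$
uniformly in $t\ge2N^3$ and in the policy. Hence $\mathsf L\ge(\mu-o(1))D$.

Finally, $\mathsf W\le1/(s\delta)=D/(3m)\le D/6$, and $\mu-\frac16>\frac19$. ∎
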